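\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\hb}[1]{\hat{\mathbf{#1}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A Short Consistency Proof for Spectral Clustering of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral clustering can group probability distributions using Sinkhorn divergences estimated from samples. Wang, Qiao and Fan bounded the resulting error in the Laplacian eigenspace. We give a short proof of a stronger bound. The main step is that the normalized Laplacian is a Lipschitz function of the square roots of the edge weights. The only results quoted are the existence of entropic transport potentials and McDiarmid's inequality. The original argument uses two conditions missing from its statement: the error level is below the smallest edge weight, and sampling does not change the selected neighbors. We show that the statement is false without either one. Under these conditions we recover the original bound with its constants, and our theorem also covers changed neighbors through one explicit extra term.
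\end{abstract}

\end{frontmatter}

\section{Introduction and Related Works}
Documents and images are often modeled as discrete distributions. They can be clustered around Wasserstein barycenters \cite{liwang}, or by running spectral clustering \cite{shi,ng} on their pairwise divergences. Wang, Qiao and Fan \cite{wqf} studied the second approach under the name DDSC. Their main theorem \cite[Theorem~1]{wqf} says that the eigenspace computed from finite samples is close to the one computed from the underlying distributions. We know of no other proof of it. Theirs has three stages:
\begin{itemize}
\item \textbf{Sampling error.} A deviation bound is imported from Genevay et al.\ \cite{genevay}. It rests on Sobolev estimates for the dual potentials and on Rademacher complexity in a reproducing kernel Hilbert space.
\item \textbf{Laplacian error.} Each entry of the error is split into three terms. These are handled by the mean value theorem and nested union bounds.
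\item \textbf{Eigenspace error.} The Davis--Kahan theorem \cite{dk} is invoked, under a separation hypothesis that involves the random spectrum.
\end{itemize}

Elementary tools for the first and last stages are known. Rigollet and Stromme \cite{rs} removed empirical process theory from the analysis of entropic transport, and Stromme \cite{stromme} bounded the bias using only concavity of the dual; see also \cite{gns}. Our bias estimate is Stromme's argument applied to one marginal at a time, a reduction used in \cite{mena,low}. We track its constants so that they fit those of \cite{wqf}. For the last stage we use the variational argument of Vu and Lei \cite[Corollary~4.1]{vulei}; see also \cite{yws}. Both arguments are written out in full below.

Our contributions are the following.
\begin{itemize}
\item We replace the middle stage by one deterministic inequality for the square roots of the weights (Lemma~\ref{lem:lap}). It suits DDSC because the square root of a Gaussian affinity is again Gaussian. Its two ingredients are classical: the matrix $(\sqrt{P_{ij}P_{ji}})$ of a Markov chain, as in \cite{szegedy}, and the identity behind the Dunkl--Williams inequality \cite{dw}.
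\item The resulting proof uses one union bound and no derivatives of the cost. It removes the separation hypothesis, the Sobolev term, and one factor of $(\alpha-\zeta)^{-1}$ from the theorem of \cite{wqf}.
\item The same proof applies when sampling changes the neighbor graph. In that case the bound printed in \cite{wqf} can fail (Section~\ref{sec:example}), and ours has an additional term.
\end{itemize}

\textbf{Notations} ~The set $\Omega\subset\mathbb R^d$ is compact with diameter $|\Omega|$, and the cost $c:\Omega^2\to\mathbb R$ is $L$-Lipschitz in each variable. The oscillation of a function is its supremum minus its infimum. For matrices, $\odot$ is the entrywise product, $\sqrt{\mb A}$ is the \emph{entrywise} square root, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\section{Preliminary Knowledge}

\subsection{Sinkhorn Divergences}
For $\varepsilon>0$ and Borel probability measures $\mu,\nu$ on $\Omega$, let
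\[
W_\varepsilon(\mu,\nu)=\min_{\pi}\int c\dd\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The entropy has its standard sign, which matches the dual formula in \cite{wqf}. For the empirical measures of $x_1,\dots,x_m$ and $y_1,\dots,y_m$, this value is
\begin{equation}\label{eq:primal}
\min_{\mb P}\ \sum_{a,b}P_{ab}\,c(x_a,y_b)+\varepsilon\sum_{a,b}P_{ab}\log(m^2P_{ab}),
\end{equation}
taken over nonnegative matrices whose rows and columns sum to $1/m$. Repeated points do no harm, since by convexity it is optimal to split mass equally among copies.

\begin{fact}[Existence of potentials; {\cite{dmg}, \cite[Proposition~2.3]{gns}}]\label{fact:pot}
There are bounded measurable $u,v:\Omega\to\mathbb R$ with $W_\varepsilon(\mu,\nu)=\int u\dd\mu+\int v\dd\nu$ such that $p(x,y)=e^{(u(x)+v(y)-c(x,y))/\varepsilon}$ satisfies
\[
\int p(x,\cdot)\dd\nu=\int p(\cdot,y)\dd\mu=1\qquad\text{for all }x,y\in\Omega.
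\]
\end{fact}

\subsection{Bounded Differences}
\begin{fact}[McDiarmid \cite{mcd}]\label{fact:mcd}
Let $F$ be a measurable function of $n$ independent variables that changes by at most $b$ when any one variable is changed. For every $t>0$,
\[
\mathbb P\big(|F-\mathbb EF|>b\sqrt{nt}\big)\le 2e^{-2t}.
\]
\end{fact}

\section{Discrete Distribution Spectral Clustering}

\subsection{Problem Formulation}
Let $\mu_1,\dots,\mu_N$ be probability measures on $\Omega$. We observe $m$ points from each, all drawn independently, and write $\hat\mu_i$ for the empirical measures. The true and estimated distance matrices are symmetric, with
\[
D_{ij}=W_\varepsilon(\mu_i,\mu_j),\qquad \hat D_{ij}=W_\varepsilon(\hat\mu_i,\hat\mu_j)\qquad(i<j).
\]

\subsection{Algorithm}
Fix $\gamma>0$ and integers $1\le\tau,K<N$. Given $\mb D$, DDSC proceeds as follows.
\begin{enumerate}
\item Form the affinities $G_{ij}=\exp(-\gamma D_{ij}^2)$ for $i\ne j$, with $G_{ii}=0$.
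\item Obtain $\mb T$ from $\mb G$ by retaining the $\tau$ largest entries in each column and zeroing the rest. Put $\mb A=(\mb T+\mb T^\top)/2$.
\item Form $\mb L=\mb I-\mb S^{-1/2}\mb A\mb S^{-1/2}$, where $\mb S$ is the diagonal matrix of the degrees $s_i=\sum_jA_{ij}$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues.
\item Collect orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$ in $\mb V\in\mathbb R^{N\times K}$, and run $K$-means on the normalized rows.
\end{enumerate}
Hats denote the same objects built from $\hb D$. Ties may be broken arbitrarily. We also allow the variant in which $\hb T$ retains the entries of $\hb G$ at the positions chosen for $\mb T$. In either case, let
\[
k=\#\{(i,j):\hat T_{ij}>0,\ T_{ij}=0\}
\]
be the number of neighbor choices changed by sampling.

\section{Theoretical Guarantees}
Fix $\theta\in(0,1)$. With the constants $\kappa$ and $E$ of \cite{wqf}, set
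\[
\kappa=2L|\Omega|+\|c\|_\infty,\qquad
E=\sqrt{\frac2m}\,\big(\kappa+\varepsilon e^{\kappa/\varepsilon}\big),\qquad
\zeta_0=E\sqrt{\gamma\log\frac{2N}{\theta}}.
\]
Probability enters only through the following lemma, proved in \ref{app:sink}.

\begin{lemma}[Error bound of the distance matrix]\label{lem:sink}
With probability at least $1-\theta$, we have $\sqrt\gamma\,|D_{ij}-\hat D_{ij}|\le\zeta_0/2$ for all $i\ne j$.
\end{lemma}

The function $t\mapsto e^{-at^2}$ is $\sqrt a$-Lipschitz. Taking $a=\gamma$ and $a=\gamma/2$ shows that, on the event of the lemma,
\begin{equation}\label{eq:aff}
|G_{ij}-\hat G_{ij}|\le\frac{\zeta_0}{2},\qquad
\Big(\sqrt{G_{ij}}-\sqrt{\hat G_{ij}}\Big)^2\le\frac{\zeta_0^2}{8}
\qquad\text{for all }i,j.
\end{equation}

\subsection{Consistency Analysis}
\begin{definition}[Consistency of clustering \cite{wqf}]
Let $d(\mb V,\hb V)=\|\sin\Theta\|_F$, where $\Theta$ is the diagonal matrix of principal angles between the column spaces. Equivalently,
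\begin{equation}\label{eq:d}
d(\mb V,\hb V)^2=K-\|\mb V^\top\hb V\|_F^2=\tfrac12\|\mb V\mb V^\top-\hb V\hb V^\top\|_F^2 .
\end{equation}
The two clusterings are called $\xi$-consistent when $d(\mb V,\hb V)\le\xi$.
\end{definition}

\begin{theorem}[Consistency of DDSC$_{\text{Sinkhorn}}$]\label{thm:main}
Suppose $\delta=\lambda_{K+1}-\lambda_K>0$. Let $\alpha$ be the smallest non-zero entry of $\mb A$, or any other lower bound for the non-zero entries of $\mb T$, and let $\zeta_0\le\zeta<\alpha$. With probability at least $1-\theta$,
\begin{equation}\label{eq:main}
d(\mb V,\hb V)\le\frac{2\sqrt{N\tau\zeta^2+16k}}{\delta\,\tau\,(\alpha-\zeta)}.
\end{equation}
In particular, on the same event, $k=0$ implies
\begin{equation}\label{eq:orig}
d(\mb V,\hb V)\le\frac{2\zeta\sqrt N}{\delta(\alpha-\zeta)\sqrt\tau}
\le\frac{2\zeta\sqrt N}{\delta(\alpha-\zeta)^2\sqrt\tau}.
\end{equation}
\end{theorem}

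The proof is in \ref{app:main}. The bound of \cite[Theorem~1]{wqf} is the last expression in \eqref{eq:orig} for the choice
\begin{equation}\label{eq:zeta}
\zeta=\sqrt\gamma\,\rho+E\sqrt{\gamma\log(2\tau^2N/\theta)}\ \ge\ \zeta_0 .
\end{equation}
Here $\rho\ge0$ is the Sobolev term of \cite{genevay}, equal to $m^{-1/2}$ times a constant depending on $\Omega$, $c$ and $\varepsilon$. That theorem also assumes that an interval isolates the $K$ smallest eigenvalues of both $\mb L$ and $\hb L$, which we do not need.

The conditions $\zeta<\alpha$ and $k=0$ are absent from the statement in \cite{wqf}, but its proof uses both. The first is assumed explicitly in Appendix~B there. The second is implicit in Appendix~A there, which treats every non-zero entry of $\mb A-\hb A$ as a difference of two Gaussian affinities. Section~\ref{sec:example} shows that neither can be omitted.

Section~4.1 of \cite{wqf} also writes $\hb A$ without sparsification. If both matrices are left dense, we are in the case $\tau=N-1$. Then $k=0$ automatically, and \eqref{eq:orig} implies the same formula with any smaller value of $\tau$.

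\subsection{Correctness Analysis}
The first inequality in \eqref{eq:aff} moves any difference of two affinities by at most $\zeta_0$. This gives the following at once.

\begin{corollary}[Preservation of order]
On the event of Lemma~\ref{lem:sink}, $G_{ij}-G_{il}>\zeta_0$ implies $\hat G_{ij}>\hat G_{il}$. In particular, $k=0$ if the $\tau$-th largest entry of each column of $\mb G$ exceeds the next by more than $\zeta_0$.
\end{corollary}

The correctness theorem \cite[Theorem~2]{wqf} assumes a margin of at least $2\sqrt\gamma\rho+2E\sqrt{\gamma\log(N\tau^2/\theta)}$ between the affinities of intra-class and inter-class neighbors. Its proof shows that their order survives sampling. That margin exceeds $\zeta_0$, because $\log(2N/\theta)\le2\log(N/\theta)$, so the corollary yields the same conclusion.

\section{A Synthetic Example}\label{sec:example}
This section is not used in the proof. Take $\Omega=[0,4]$, $c(x,y)=(x-y)^2$, $\gamma=\tau=1$, $K=2$ and $\theta=1/4$. Let $\mu_1,\mu_3,\mu_4,\mu_5$ be the point masses at $0,1,3,4$, and let $\mu_2$ be the Bernoulli law with mean $q$. Every pair has just one coupling, so for every $\varepsilon$,
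\[
D_{12}=q,\qquad D_{23}=1-q,\qquad D_{13}=D_{45}=1,
\]
and the other distances are at least $4$. The matrix $\hb D$ has the same form, with the sample mean $\hat q$ in place of $q$.

Both graphs consist of a path on $\{1,2,3\}$ and the edge $\{4,5\}$, so both Laplacians have spectrum $0,0,1,2,2$. Thus $\delta=1$, the interval hypothesis of \cite{wqf} always holds, and the smallest non-zero entry of $\mb A$ is $\alpha\ge1/(2e)$. The kernel of $\mb L$ is spanned by $(0,0,0,1,1)$ and $(\sqrt w,1,\sqrt{1-w},0,0)$, where
\[
w=\frac{A_{12}}{A_{12}+A_{23}}=
\begin{cases}
2/(2+e^{2q-1}),&0<q<1/2,\\
1/(1+2e^{2q-1}),&1/2<q<1.
\end{cases}
\]
The jump at $q=1/2$ occurs because vertex $2$ changes its nearest neighbor. By \eqref{eq:d},
\[
d(\mb V,\hb V)^2=1-\tfrac14\Big(1+\sqrt{w\hat w}+\sqrt{(1-w)(1-\hat w)}\Big)^2 .
\]
Let $\zeta$ be given by \eqref{eq:zeta}.
\begin{itemize}
\item \textbf{The condition $k=0$.} Fix $\varepsilon$, put $q=1/2-1/m$, and let $m\to\infty$. Then $\zeta\to0$, so the bound of \cite{wqf} tends to $0$. By the central limit theorem, $1/2<\hat q<1/2+m^{-1/4}$ with probability tending to $1/2>\theta$. On this event $w\to2/3$ and $\hat w\to1/3$, so $d(\mb V,\hb V)^2\to(19-12\sqrt2)/36>0$.
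\item \textbf{The condition $\zeta<\alpha$.} Put $q=1/4$ and $m=3$. With probability $27/64>\theta$ we have $\hat q=1/3$. Then $k=0$, and $d(\mb V,\hb V)$ is a positive number independent of $\varepsilon$. As $\varepsilon\to0$ we have $\zeta\to\infty$, so the bound of \cite{wqf} again tends to $0$.
\end{itemize}

\section{Conclusion}
Measuring the error in the square roots of the edge weights reduces the Laplacian analysis of DDSC to the normalization of Euclidean vectors. Combined with known elementary arguments for the transport cost and the eigenspace, this proves the bound of \cite{wqf} in a stronger form. It also quantifies the effect of changed neighbors, which that bound omits.

\appendix

\section{Proof for the Distance Matrix Error Bound}\label{app:sink}
\begin{proof}[Proof of Lemma~\ref{lem:sink}]
Put $\omega=L|\Omega|\le\kappa/2$ and $\ell=\log(2N/\theta)$. The cost has oscillation at most $\omega$ in each variable.

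\emph{Bias.} Let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$. Fact~\ref{fact:pot} gives $u,v,p$ for $(\mu,\nu)$ and $\hat u,\hat v,\hat p$ for $(\hat\mu,\nu)$. Since $v(y)=-\varepsilon\log\int e^{(u(x)-c(x,y))/\varepsilon}\dd\mu(x)$, the oscillation of $v$ is at most $\omega$, and likewise for $\hat v$. So $\log p(x,\cdot)$ has oscillation at most $2\omega/\varepsilon$. As $p(x,\cdot)$ has mean one, $p\le e^{2\omega/\varepsilon}$.

Let $\pi$ and $\hat\pi$ have densities $p$ and $\hat p$ with respect to $\hat\mu\otimes\nu$. Both are probability measures with first marginal $\hat\mu$. Their second marginals are $r\nu$ and $\nu$, where $r(y)=\int p(\cdot,y)\dd\hat\mu$. Set
\[
h=\varepsilon\log(\hat p/p)=(\hat u-u)(x)+(\hat v-v)(y).
\]
Relative entropy is nonnegative, so $\int h\dd\pi\le0\le\int h\dd\hat\pi$. Hence
\begin{equation}\label{eq:kl}
0\le\int h\dd\hat\pi\le\int h\dd(\hat\pi-\pi)=\int(\hat v-v)(1-r)\dd\nu\le\omega\int|1-r|\dd\nu .
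\end{equation}
The last step holds because $\hat v-v$ is within $\omega$ of a constant and $1-r$ has $\nu$-mean zero.

Now $\int h\dd\hat\pi=W_\varepsilon(\hat\mu,\nu)-\int u\dd\hat\mu-\int v\dd\nu$. Also, $r(y)$ is an average of $m$ independent variables with mean $1$ and second moment at most $e^{2\omega/\varepsilon}$. Taking expectations in \eqref{eq:kl} therefore gives
\[
0\le\mathbb EW_\varepsilon(\hat\mu,\nu)-W_\varepsilon(\mu,\nu)\le\omega e^{\omega/\varepsilon}/\sqrt m .
\]
Apply this to $(\mu_i,\mu_j)$, and then, conditionally on $\hat\mu_i$, to the second argument of $(\hat\mu_i,\mu_j)$. Using $\omega\le\varepsilon e^{\omega/\varepsilon-1}$ and $\ell\ge\log4>8/e^2$, we get
\[
|\mathbb E\hat D_{ij}-D_{ij}|\le\frac{2\omega e^{\omega/\varepsilon}}{\sqrt m}
\le\frac{2\varepsilon e^{\kappa/\varepsilon}}{e\sqrt m}
\le\varepsilon e^{\kappa/\varepsilon}\sqrt{\frac{\ell}{2m}} .
\]

\emph{Fluctuation.} Moving one of the $2m$ sample points changes the objective in \eqref{eq:primal} by at most $\omega/m$ for every feasible $\mb P$. The same is then true of its minimum $\hat D_{ij}$. By Fact~\ref{fact:mcd} and a union bound over the pairs $i<j$, outside an event of probability at most $N^2e^{-2\ell}\le\theta$ all pairs satisfy
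\[
|\hat D_{ij}-\mathbb E\hat D_{ij}|\le\omega\sqrt{\frac{2\ell}{m}}\le\kappa\sqrt{\frac{\ell}{2m}} .
\]
The two bounds add up to $\frac12E\sqrt\ell=\zeta_0/(2\sqrt\gamma)$.
\end{proof}

\section{Proof for the Laplacian Matrix Error Bound}
\begin{lemma}[Error bound of the Laplacian matrix]\label{lem:lap}
Let $\mb A,\hb A$ be symmetric matrices with entries in $[0,1]$ and all row sums at least $s>0$. Their normalized Laplacians satisfy
\[
\|\mb L-\hb L\|_F\le\frac2s\,\big\|\sqrt{\mb A}-\sqrt{\hb A}\big\|_F .
\]
\end{lemma}

\begin{proof}
Put $Q_{ij}=\sqrt{A_{ij}/s_i}$, and define $\hb Q$ likewise. Then $\mb L=\mb I-\mb Q\odot\mb Q^\top$, and the entries of $\mb Q$ and $\hb Q$ lie in $[0,s^{-1/2}]$. So
\[
\|\mb L-\hb L\|_F=\big\|(\hb Q-\mb Q)\odot\hb Q^\top+\mb Q\odot(\hb Q-\mb Q)^\top\big\|_F\le2s^{-1/2}\|\mb Q-\hb Q\|_F .
\]
Let $\mb x,\mb y$ be the $i$-th rows of $\sqrt{\mb A},\sqrt{\hb A}$. They have length at least $\sqrt s$, and normalizing them gives the $i$-th rows of $\mb Q,\hb Q$. Moreover,
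\[
\|\mb x\|\,\|\mb y\|\,\Big\|\frac{\mb x}{\|\mb x\|}-\frac{\mb y}{\|\mb y\|}\Big\|^2
=2\|\mb x\|\,\|\mb y\|-2\,\mb x\cdot\mb y\le\|\mb x-\mb y\|^2 .
\]
Summing over $i$ gives $\|\mb Q-\hb Q\|_F\le s^{-1/2}\|\sqrt{\mb A}-\sqrt{\hb A}\|_F$.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}[Vu and Lei \cite{vulei}]\label{lem:eig}
We have $\delta\,d(\mb V,\hb V)\le\sqrt2\,\|\mb L-\hb L\|_F$.
\end{lemma}

\begin{proof}
Write $d=d(\mb V,\hb V)$ and $\mb H=\hb V\hb V^\top-\mb V\mb V^\top$. Extend the columns of $\mb V$ to an orthonormal basis with $\mb L\mb v_i=\lambda_i\mb v_i$, and put $t_i=\|\hb V^\top\mb v_i\|^2\in[0,1]$. Since $\sum_it_i=K$, \eqref{eq:d} gives $\sum_{i\le K}(1-t_i)=\sum_{i>K}t_i=d^2$. Thus
\[
\langle\mb L,\mb H\rangle=\sum_{i>K}\lambda_it_i-\sum_{i\le K}\lambda_i(1-t_i)\ge\delta d^2 .
\]
Exchanging the roles of the two matrices gives $\langle\hb L,-\mb H\rangle\ge0$. Adding these and using $\|\mb H\|_F=\sqrt2\,d$, we find $\delta d^2\le\langle\mb L-\hb L,\mb H\rangle\le\sqrt2\,d\,\|\mb L-\hb L\|_F$.
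\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sink}, where \eqref{eq:aff} holds. Each column of $\mb T$ has $\tau$ entries of size at least $\alpha$, and $\hb G$ is at least $\alpha-\zeta$ at those positions. So every column of $\mb T$ and of $\hb T$ sums to at least $\tau(\alpha-\zeta)$. All degrees of $\mb A$ and $\hb A$ are therefore at least $s=\tau(\alpha-\zeta)/2$.

The number $\sqrt{A_{ij}}$ is the length of the vector $(\sqrt{T_{ij}},\sqrt{T_{ji}})/\sqrt2$. The reverse triangle inequality gives the first step in
\[
\big\|\sqrt{\mb A}-\sqrt{\hb A}\big\|_F^2\le\big\|\sqrt{\mb T}-\sqrt{\hb T}\big\|_F^2\le\frac{N\tau\zeta^2}{8}+2k .
\]
For the second step, recall that $\mb T$ and $\hb T$ each retain $N\tau$ positions. A position retained by both contributes at most $\zeta^2/8$, by \eqref{eq:aff}. Each of the $2k$ positions retained by only one contributes at most $1$.

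Lemmas~\ref{lem:lap} and~\ref{lem:eig} now give
\[
d(\mb V,\hb V)\le\frac{\sqrt2}{\delta}\cdot\frac{4}{\tau(\alpha-\zeta)}\sqrt{\frac{N\tau\zeta^2}{8}+2k}
=\frac{2\sqrt{N\tau\zeta^2+16k}}{\delta\,\tau\,(\alpha-\zeta)},
\]
which is \eqref{eq:main}. Setting $k=0$ and using $0<\alpha-\zeta\le1$ gives \eqref{eq:orig}.
\end{proof}

\end{document}
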